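# Sparse Regimes Suffice to Learn Nonlinear and Interacting Sequential Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu et al. (2024) asked when sparse data determine the effect of an unseen sequence of interventions. They gave a population-level answer for a multiplicative model with known features, under burn-in and rank conditions. We give finite-sample answers, without those conditions, for two larger families. In the first, every intervention applies its own module, from any fixed analytic architecture, to a latent state. In the second, interventions interact directly through a sum of energy-based terms. For both, we prove that accuracy on sequences with a *bounded* number of interventions transfers to sequences of any length, with only polynomial loss. The bound and the exponent do not depend on the horizon or the number of labels, and no genericity or separation is assumed. The resulting sample size is nearly linear in the number of parameters. For stable classes we also give polynomial-time algorithms. Our exponents are not explicit, and we show that they must grow with the architecture.

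## 1 Contribution

A unit receives actions $D^1,\dots,D^T\in\{0,1,\dots,K\}$, where $0$ is the idle action. There are $(K+1)^T$ possible sequences, but a typical unit receives only a few non-idle actions. To predict the remaining sequences, Yu et al. (2024) proposed the model

$$\mathbb E[X^t\mid x^{1:t-1},z,\mathrm{do}(d^{1:t})]=\sum_{l=1}^r\phi_l(x^{1:t-1},z)\,\beta_l\prod_{t'\le t}\psi_l(d^{t'},t',t),\qquad\psi_l(0,\cdot,\cdot)=1.\tag{1}$$

Their identification theorem takes the features $\phi$ and the unit-level conditional means as known, whereas their algorithm, CSI-VAE, learns $\phi$. Their variants with a neural decoder or a neural recursion have no guarantee. They leave a combination with energy-based interaction models to future work.

**Scope.** We show that the product form in (1) is not needed for extrapolation. Three properties suffice: idle actions do nothing, the modules belong to a bounded analytic family, and gradients do not explode. A second theorem allows arbitrary direct interactions of bounded order. As in Yu et al., we assume sequential ignorability and no interference between units.

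**Challenge.** Effects depend on lags, so a sequence of $m$ interventions involves $m$ unrelated modules. Training can omit modules, but cannot repeat or reorder them. The number of parameters thus grows with $m$, and a direct use of compactness or of the Łojasiewicz inequality gives exponents that depend on $m$. Nor can we first recover the parameters, since they need not be identifiable. With direct interactions, there is not even a state of bounded dimension that summarizes the past.

**Problem statement.** An *event* is a pair $i=(d,t)$ with $d\ne0$. A *regime* $S$ is a set of events at distinct times, with idle actions at all other times. Its *depth* is $|S|$. Fix a unit, an outcome time and a history, and write $f(S)$ for the conditional mean under $S$.

Let $f,f'$ be two models, let $S$ have depth $m\ge1$, and let $\kappa\ge1$ be a stability bound, defined below. We seek integers $k,\nu\ge 1$, independent of $m,\kappa,K,T$, such that for every $0<\delta\le1/(2\kappa m)$,

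$$\max_{A\subseteq S,\ |A|\le k}|f(A)-f'(A)|\le\delta^{\nu}\quad\Longrightarrow\quad|f(S)-f'(S)|\le\delta.\tag{$\star$}$$

Letting $\delta\to0$ gives exact identification from depth $k$.

Section 2 establishes $(\star)$, and Section 3 derives estimators and algorithms. Section 4 discusses earlier work, and Section 5 gives counterexamples. Proofs are in Appendix B.

## 2 A Structural Approach to Extrapolation

### 2.1 Representation: Recurrent and Interacting Modules

**Recurrent modules.** An *architecture* is a pair of maps $h,g$, each real analytic on a whole Euclidean space. If $S$ consists of $i_1,\dots,i_m$ in time order, put

$$v_0=\beta,\qquad v_j=h(v_{j-1};\theta_{i_j}),\qquad f(S)=g(v_m;\phi).\tag{2}$$

Each event has its own embedding $\theta_i$. All parameters may depend arbitrarily on the unit, the outcome time and the history, so unknown features and drift are allowed.

Model (1) is the case $h(v;\theta)=v\odot\theta$ and $g(v;\phi)=\phi^{\mathsf T}v$. Other cases are products or sums of embeddings followed by a smooth neural decoder, noncommuting matrix modules, and GRU or LSTM cells updated at each event. Network weights count as part of $\theta_i$ and $\phi$.

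**Interacting modules.** For integers $r,q$, put

$$f(S)=\sum_{l=1}^r c_l\,\chi_l(S),\qquad\chi_l(S)=\prod_{e\subseteq S,\ 1\le|e|\le q}\psi_{l,e},\qquad\psi_{l,e}\ge0.\tag{3}$$

We call the sets $e$ *edges*. For $q=1$ and $c_l=\phi_l\beta_l$, this is (1) with nonnegative effects. For $q=2$, every pair of events has its own interaction in every latent component. That interaction may depend on both labels, their order and their spacing. No sparsity is assumed.

### 2.2 Identification and Data Assumptions

We use the supremum norm and its operator norm. Both assumptions concern only the target regime $S$.

**Assumption 1.** *In (2), the parameters and the states $v_0,\dots,v_m$ have norm at most $R$. Moreover, $\|\partial v_j/\partial v_i\|\le\kappa$ for $i\le j$, along this trajectory.*

**Assumption 2.** *In (3), $\kappa\ge1$ bounds each $|c_l|$, each factor of $\chi_l(S)$, and each product obtained from $\chi_l(S)$ by omitting one factor.*

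Assumption 2 holds with $\kappa=1$ if $|c_l|\le1$ and $\psi_{l,e}\in[0,1]$. Our main results are the following.

**Theorem 1.** *For every architecture and every $R$, there are $k,\nu$ such that $(\star)$ holds for any two models (2) satisfying Assumption 1.*

**Theorem 2.** *For every $r,q$, there are $k,\nu$ such that $(\star)$ holds for any two models (3) satisfying Assumption 2.*

In particular, a sum of $r$ exponentials of real degree-$q$ polynomials on $\{0,1\}^m$ is determined by its values on a Hamming ball whose radius does not depend on $m$.

**Notes.** Nonlinear modules matter even for (1), because integrating out a latent $\beta$ destroys the product form. Consider the generative model behind CSI-VAE. It has $\beta\sim\mathcal N(0,\sigma_\beta^2I_r)$, and adds independent $\mathcal N(0,\sigma^2)$ noise to (1). Take the time-bounded effects of Yu et al., which are constant from some lag $w\ge1$ onward. Let $\phi$ be an unknown measurable function.

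**Proposition 1.** *There is $k=k(r)$ with the following property. If two such models give the same law of $X^{1:T}$ given $z$ under every $A\subseteq S$ with $|A|\le wk$, then they give the same law under $S$.*

This uses only the observable law, and needs no burn-in, spacing or rank condition.

## 3 Algorithm and Statistical Inference

### 3.1 Sample Size

Suppose we observe $N$ independent copies of a context $W$, a regime $D$ and an outcome $Y\in[-1,1]$, with $\mathbb E[Y\mid W,D]=f^*(W,D)$. Let $P$ be the law of $(W,D)$. Let $Q$ be a target law of $(W,S)$, with $|S|\le m$. Define $Q_k$ by drawing from $Q$ and replacing $S$ with a uniformly chosen subset of size at most $k$.

Let $f^*$ belong to a class $\mathcal F$ of functions bounded by one. Assume that in each context its members belong to one fixed family (2) or (3), and satisfy the corresponding assumption on all target regimes. Let $\mathcal N\subseteq\mathcal F$ be a finite $1/N$-cover in supremum norm on the training support. Let $\hat f$ minimize squared error over $\mathcal N$.

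**Theorem 3.** *Suppose $Q_k\le\Lambda P$ and $0<\varepsilon\le1$. For an absolute constant $C$, the expected squared error $\mathbb E\|\hat f-f^*\|_{L^2(Q)}^2$ is at most $\varepsilon^2$ once*

$$N\ge C\Lambda\,(1+\log|\mathcal N|)\,(2\kappa m/\varepsilon)^{2\nu+k+2}.$$

For Lipschitz parameterizations, $\log|\mathcal N|$ is the number of parameters, up to logarithms. The large exponent does not apply to that number. If $W$ is measured before treatment and the design samples from $Q_k$, then $\Lambda=1$. If $W$ contains post-treatment outcomes, overlap of those histories is a substantive assumption.

### 3.2 Algorithm: Anchors and Pruning

Now fix one context and a set $I$ of events. This may be all $KT$ events, or only those of one target. Estimate $f^*(A)$ by a sample mean $\hat y(A)$ for each regime $A\subseteq I$ of depth at most $k$.

Put the parameters of (2) on a fine grid, and choose tolerances $\eta_1<\dots<\eta_k$. Enumerate guesses for $(\beta,\phi)$, for a bounded set of *anchor* events, and for the anchors' embeddings. For each guess, do the following.

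1. For $j=1,\dots,k$, form the list $\mathcal C_j$ of pairs $(i,\theta)$ that pass this test. Take any $(i_1,\theta_1)\in\mathcal C_1,\dots,(i_{j-1},\theta_{j-1})\in\mathcal C_{j-1}$ and any regime $B$ of at most $k-j$ anchors, with $i_1,\dots,i_{j-1},i,B$ in strict time order. The prediction using these embeddings must be within $\eta_j$ of the corresponding $\hat y$.
2. Give each event $i$ an embedding $\theta$ with $(i,\theta)\in\bigcap_j\mathcal C_j$. Discard the guess if this is impossible.
3. Return the model if it is within $\delta^\nu/2$ of every $\hat y(A)$.

**Theorem 4.** *Fix an architecture, $R$, and compact parameter boxes. Suppose every model with parameters in these boxes satisfies Assumption 1 on every regime in $I$, and that $f^*$ is such a model. For $\varepsilon,\gamma\in(0,1/2)$, with probability $1-\gamma$ the algorithm returns a model within $\varepsilon$ of $f^*$ on **every** regime in $I$. It uses $(\kappa|I|/\varepsilon)^{O(1)}\log(1/\gamma)$ units, arithmetic operations and evaluations of $h,g$. No unit receives more than $k$ interventions.*

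A different anchoring scheme, given with its proof, handles interactions.

**Theorem 5.** *Fix $r,q$, and let $f^*$ have the form (3) with $|c_l|\le1$ and $\psi_{l,e}\in[0,1]$. Given a regime $S$ of depth $m$, an algorithm estimates $f^*(S)$ within $\varepsilon$ with probability $1-\gamma$, using $(m/\varepsilon)^{O(1)}\log(1/\gamma)$ units and operations. Each unit receives $O(1)$ of the events of $S$.*

## 4 Further Related Work

Agarwal et al. (2023) extrapolate to combinations of interventions using low rank and Fourier sparsity, and Bravo-Hermsdorff et al. (2023) use a known factor graph. Yi et al. (2026) and Šola et al. (2026) obtain extrapolation from identifiability of a representation. Our representations may be unidentifiable.

The closest quantitative results are linear. Chen and Moitra (2019) show that low-order moments robustly determine a mixture of product distributions. Kwon et al. (2023) extend this to adaptively collected rewards, with moments of order $2r-1$ and polynomial error growth. These correspond to $q=1$ in (3). Guessing the parameters of a few coordinates comes from Feldman et al. (2008), who then solve linear systems where we prune lists.

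In length generalization, Chen et al. (2025) bound the training length needed for exact identification of automata and related classes. Ahuja and Mansouri (2024) treat nonlinear sequence models at the population level. They use structural conditions, or a covering argument with sufficiently long training sequences and an intractable learner.

Exact determination by finitely many inputs, through chain conditions, is classical for polynomial systems (Sontag and Rouchaleau, 1976; Benedikt et al., 2017). The first half of Lemma 1 adapts that idea. We also use the standard devices of pigeonholing over scales and shadowing, and Lemma 4 starts from Artin's proof of the independence of characters. To our knowledge, the uniform estimate in Theorem 1, the result for $q\ge2$ in Theorem 2, and their algorithmic consequences are new.

## 5 Counterexamples

**The exponents must grow.** Split $S$ into blocks of $q$ events, and let $p(A)$ count the blocks contained in $A$. For $0<\lambda<1$, consider

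$$\prod_{j=0}^{2r-2}\bigl(\lambda^j-\lambda^{p(A)}\bigr).$$

It expands into $2r$ products, so it is a difference of two models (3). It first becomes nonzero at depth $q(2r-1)$, which forces $k\ge q(2r-1)$. For $q=1$ and $\lambda=e^{-1/m}$, it is $O(m^{1-2r})$ at bounded depth and bounded away from zero at depth $m$. With Gaussian noise, bounded-depth designs therefore need $\Omega(m^{4r-2})$ units.

Next, fix a regime $S^\circ$ of depth $r-1$. The function $\mathbf 1\{A\subseteq S^\circ\}\prod_{j=0}^{r-2}(2^{-j}-2^{-|A|})$ has the form (3) with $q=1$, and is nonzero only at $S^\circ$. So under any design, predicting all regimes takes $\Omega\bigl(\binom T{r-1}K^{r-1}\bigr)$ experiments.

**The assumptions cannot be dropped.** Compare each model below with zero.

- *Analyticity.* Take $v_0=0$, $v\mapsto v+1/m$ and $g(v)=\max(0,v-\frac12)$. The outcome vanishes up to depth $m/2$.
- *Stability.* Take $v_0=2^{-m}$, $v\mapsto2v$ and $g(v)=v$. The outcome is $2^{k-m}$ at depth $k$, and $1$ at depth $m$.
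- *Inert idle actions.* If an idle step may multiply the state by zero, a scalar model can vanish on every proper subset of $S$.

## 6 Conclusion

**Findings.** Bounded-depth data support extrapolation to arbitrarily long compositions, at polynomial cost, for nonlinear modules and for directly interacting ones.

**Limitations.** Our constants are not explicit and may be enormous. The algorithms depend on them and are not practical proposals. We assume correct specification, and stability of both the true and the fitted model. When the conditions of Yu et al. hold, their theorem needs fewer co-occurring interventions than ours.

**Future work.** It remains open whether the depth in Theorem 2 can be $O(qr)$, and whether the rate in Theorem 3 can be made parametric.

## Appendix A General Background

A set is *definable* if it has a first-order description over the reals using polynomials and restrictions of analytic functions to compact boxes. This is the structure $\mathbb R_{\rm an}$. We use two standard facts about it (van den Dries and Miller, 1996).

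**(F1) Analytic cell decomposition.** A definable subset of $\mathbb R^a\times\mathbb R^b$ is a finite union of *smooth families*. These are definable sets whose nonempty fibres over $\mathbb R^a$ are connected analytic manifolds of one fixed dimension. A definable subset with empty interior in such a fibre has smaller dimension.

**(F2) Polynomial boundedness.** Let $\lambda:(0,\frac12]\to(0,\infty)$ be definable and bounded away from zero on compact subintervals. Then $\lambda(u)>u^n$ throughout, for some integer $n\ge1$.

All boxes below are compact.

## Appendix B Proofs

### B.1 Theorem 1

**Lemma 1 (no long ladders).** *Let $X,P_1,P_2,\dots$ be boxes and let $F_1(p,y),F_2(p,y),\dots$ be analytic. There are integers $L,\nu_*\ge2$ such that, for every $u\in(0,\frac12]$, no points $(p_j,y_j)\in P_j\times X$, $1\le j\le L$, satisfy*

$$|F_i(p_i,y_j)|\le u^{\nu_*}\ \text{ for all }i<j,\qquad|F_j(p_j,y_j)|\ge u\ \text{ for all }j.$$

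**Proof.** Call a sequence an *exact ladder* if the first quantities are zero and the second are nonzero. We first bound the length of exact ladders.

Let $\mathcal Y$ be a finite collection of smooth families with fibres $Y_c\subseteq X$, over a common parameter $c$. We claim that for each $s$ there is $L(\mathcal Y,s)$ such that, for every $c$, no exact ladder indexed by $s,\dots,L(\mathcal Y,s)$ has all its $y_j$ in $\bigcup_{Y\in\mathcal Y}Y_c$.

Count the families of each fibre dimension, highest dimension first, and induct on this vector in lexicographic order. For the empty collection, take $L=s$. Otherwise, for each $Y\in\mathcal Y$ consider the definable set

$$\{(c,p,y):p\in P_s,\ y\in Y_c,\ F_s(p,y)=0,\ F_s(p,\cdot)\not\equiv0\text{ on }Y_c\}.$$

By analyticity and connectedness, its fibres over $(c,p)$ have smaller dimension than those of $Y$. Decompose it by (F1), and let $\mathcal Y_Y$ be $\mathcal Y$ with $Y$ replaced by these pieces. The vector of counts decreases. If a ladder has $y_s\in Y_c$, then its later points lie in the fibres of $\mathcal Y_Y$ over $(c,p_s)$. So $\max_Y L(\mathcal Y_Y,s+1)$ works, proving the claim.

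Applying the claim to a cell decomposition of $X$ gives $L\ge2$ with no exact ladder of length $L$. Let $\lambda(u)$ be the infimum of $\max_{i<j}|F_i(p_i,y_j)|$ subject to $|F_j(p_j,y_j)|\ge u$ for all $j\le L$, truncated at $1$. This function is definable and nondecreasing, and it is positive by compactness. Now apply (F2). $\square$

**Lemma 2 (a quiet scale).** *Let $F(p,y)$ be analytic, let $P,X$ be boxes, and let $n\ge2$ be an integer. There is an integer $n'$ such that, for all $p\in P$ and $\eta\in(0,\frac12]$, some $b\in[\eta^{n'},\eta]$ has the following property. Every $y\in X$ with $|F(p,y)|\le b$ is within $\eta$ of some $z\in X$ with $|F(p,z)|\le b^n$.*

**Proof.** Call $b$ *good* if it has this property, and put $b_i=\eta^{n^i}$ for $i\ge0$. Each bad $b_i$ gives a point with $|F|\le b_i$ that is more than $\eta$ from every point with $|F|\le b_{i+1}$. These points are $\eta$-separated. Hence some $b_i$ is good, with $i$ at most the $\eta$-packing number of $X$.

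The definable function $\eta\mapsto\inf_p\sup\{b\in(0,\eta]:b\text{ is good}\}$ therefore satisfies the hypotheses of (F2), which gives $n'$. $\square$

For parameters $\theta_1,\dots,\theta_m$, write $H_t=H(\cdot;\theta_t)$. Let $H_A$ apply the maps $H_t$, $t\in A$, in increasing order.

**Lemma 3.** *For analytic $H,G$ and any $R$, there are $k,\nu$ with the following property. Suppose the $\theta_t$ and the states $y_0,\dots,y_m$, where $y_t=H_t(y_{t-1})$, have norm at most $R$. Suppose $\|\partial y_t/\partial y_s\|\le\kappa$ for $s\le t$, and $0<\delta\le1/(2\kappa m)$. If $|G(H_Ay_0)|\le\delta^\nu$ whenever $|A|\le k$, then $|G(y_m)|\le\delta$.*

**Proof.** Let $X$ be the box of radius $R+1$. For times $t_1>t_2>\cdots$, to be chosen, define

$$\Phi_0=G^2,\qquad\Phi_{j+1}=\Phi_j+\Phi_j\circ H_{t_{j+1}}.$$

Thus $\Phi_j(y)=\sum_{A\subseteq\{t_1,\dots,t_j\}}G(H_Ay)^2$. This equals $F_j((\theta_{t_1},\dots,\theta_{t_j}),y)$ for a fixed analytic function $F_j$.

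*Constants.* Apply Lemma 1 to $F_1,F_2,\dots$ to get $L,\nu_*$, and put $k=L-1$. Let $M\ge1$ bound the Lipschitz constants in $y$ of $H,F_0,\dots,F_k$, and the second-order Taylor constant of $H$, on $X$ and over all allowed parameters. Choose an integer $c$ with $4^{c-2}\ge16M$.

Put $\nu_k=\nu_*$. For $j=k,\dots,0$, let $n'_j$ be given by Lemma 2 for $F_j$ and $n=\nu_j$, and put $\nu_{j-1}=c\,n'_j\nu_j$. Finally, put $\nu=\nu_{-1}+k$.

*Backward pass.* Start with $t_0=m+1$, $b_{-1}=\delta^2$ and $a_{-1}=b_{-1}^{\nu_{-1}}$. Once $t_1,\dots,t_j$ are chosen, with $j\le k$, put $\eta_j=b_{j-1}^c$. Let $b_j\in[\eta_j^{n'_j},\eta_j]$ be the scale that Lemma 2 gives for $\Phi_j$. Put

$$a_j=b_j^{\nu_j},\qquad Z_j=\{z\in X:\Phi_j(z)\le a_j\}.$$

By the choice of exponents, $a_{j-1}\le a_j\le b_j\le b_{j-1}\le\frac14$. Since $\kappa^2m^2\le1/b_{j-1}$, we also have

$$16M\kappa^2m^2\eta_j\le b_{j-1}.\tag{4}$$

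Let $t_{j+1}$ be the largest $t$ with $1\le t<t_j$ for which some $w_{j+1}\in Z_j$ has $\Phi_j(H_tw_{j+1})>b_j$. If there is none, stop and put $J=j$ and $t_{J+1}=0$.

The process stops with $J\le k$. Otherwise, for $0\le j\le k$ and $i\le j$, we would have

$$\Phi_i(w_{j+1})\le a_j\le b_k^{\nu_*},\qquad\Phi_{j+1}(w_{j+1})>b_j\ge b_k,$$

which contradicts Lemma 1.

*Forward pass.* We claim that, for $0\le j\le J$,

$$\Phi_j(y_{t_{j+1}})\le b_j\quad\Longrightarrow\quad\Phi_j(y_{t_j-1})\le b_{j-1}.\tag{5}$$

Write $s=t_{j+1}$ and $\eta=\eta_j$. For $s\le t<t_j$, we construct $z_t\in Z_j$ such that $e_t=z_t-y_t$ has norm at most $4\kappa m\eta$. Lemma 2 gives $z_s$ with $\|e_s\|\le\eta$.

Suppose $z_{t-1}$ is constructed. By (4), $H_tz_{t-1}$ is within $4M\kappa m\eta\le1$ of $y_t$, so it lies in $X$. By maximality of $t_{j+1}$, we have $\Phi_j(H_tz_{t-1})\le b_j$. Lemma 2 then gives $z_t\in Z_j$ within $\eta$ of $H_tz_{t-1}$. By Taylor's formula and (4),

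$$e_t=DH_t(y_{t-1})\,e_{t-1}+\xi_t,\qquad\|\xi_t\|\le\eta+M(4\kappa m\eta)^2\le2\eta.$$

Unrolling this recursion gives at most $m+1\le2m$ terms, each of norm at most $2\kappa\eta$. Hence $\|e_t\|\le4\kappa m\eta$, as required. At $t=t_j-1$ we obtain

$$\Phi_j(y_t)\le a_j+4M\kappa m\eta\le5M\kappa m\eta\le b_{j-1},$$

which proves (5).

The hypothesis gives $\Phi_J(y_0)\le2^k\delta^{2\nu}\le a_{-1}\le b_J$, so (5) applies for $j=J$. For $j\ge1$ we have $\Phi_{j-1}(y_{t_j})\le\Phi_j(y_{t_j-1})$, so the conclusion of (5) for $j$ gives its premise for $j-1$. At $j=0$ we get $G(y_m)^2\le b_{-1}=\delta^2$. $\square$

**Proof of Theorem 1.** Run both models on the joint state $y=(v,\phi,v',\phi')$, with module parameters $(\theta_i,\theta_i')$ and with $\phi,\phi'$ held fixed. The Jacobians are block diagonal, so the bound $\kappa$ persists. Apply Lemma 3 with $G(y)=g(v;\phi)-g(v';\phi')$. $\square$

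### B.2 Theorem 2

Let $\mathbb K$ be an ordered field and $U$ a set. A *monomial of degree at most $q$* is a function on finite sets $A\subseteq U$ of the form

$$c\prod_{e\subseteq A,\ 1\le|e|\le q}\psi_e,\qquad c\ne0,\quad\psi_e>0.$$

A property holds *above $C$* if it holds for all finite $A\supseteq C$. It holds *eventually* if it holds above some finite $C$. Above $C$, a monomial is a monomial in $A\setminus C$, whose weights are uniquely determined by induction on $|e|$. Its degree above $C$ cannot increase as $C$ grows. We call the minimum its *eventual degree*.

**Lemma 4.** *Consider $n$ monomials of degree at most $q$.*

*(a) If their sum vanishes eventually, then above some finite $C$ they split into classes of proportional monomials, each class having sum zero.*

*(b) If their sum vanishes identically, one can take $|C|\le M(n,q)$.*

**Proof.** (a) Identify functions that agree eventually. It suffices to show that pairwise non-proportional monomials are linearly independent. We induct on $q$, the case $q=0$ being trivial.

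Let $\mathcal M_d$ be the group of monomials of eventual degree at most $d$. Each quotient $\mathcal M_d/\mathcal M_{d-1}$ is torsion-free, because $1$ is the only positive root of unity. It therefore admits a total group order. Order monomials modulo constants by calling one of eventual degree $d\ge1$ positive when its image in $\mathcal M_d/\mathcal M_{d-1}$ is positive.

Let $\mathcal A$ be the span of $\mathcal M_{q-1}$. By induction, each nonzero $E\in\mathcal A$ is uniquely a sum of non-proportional monomials. Write $\mathrm{LT}(E)$ for the largest of them. Then $\mathrm{LT}(EE')=\mathrm{LT}(E)\,\mathrm{LT}(E')$.

Grouping terms by cosets, it remains to exclude a relation

$$\sum_{i=1}^sE_i\chi_i=0,$$

with $0\ne E_i\in\mathcal A$ and the $\chi_i\in\mathcal M_q$ in distinct cosets of $\mathcal M_{q-1}$. Take a shortest such relation. Then $s\ge2$, since monomials never vanish. Fix representatives of all monomials involved. Choose $C$ so that the relation holds above $C$, and so that every ratio of two terms of one $E_i$ has its eventual degree above $C$.

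For finite $B$ disjoint from $C$, put $(T_Bu)(A)=u(A\setminus B)$. If $u$ has degree $d\ge1$ above $C$, then $T_Bu/u$ has degree at most $d-1$ above $C\cup B$. Hence $T_B$ preserves the order of the terms of each $E_i$. Writing $\mu_i=\mathrm{LT}(E_i)$, we get $\mathrm{LT}(T_BE_i)=T_B\mu_i$.

Applying $T_B$ to the relation gives $\sum_iE_i'\chi_i=0$, where $E_i'=(T_BE_i)(T_B\chi_i/\chi_i)\in\mathcal A$. Eliminating $\chi_1$ between the two relations gives a shorter one, so $E_1E_2'=E_2E_1'$. Taking leading terms shows that, for each such $B$,

$$T_B\rho=\rho\ \text{ eventually},\qquad\text{where }\rho=\frac{\mu_2\chi_2}{\mu_1\chi_1}.$$

Since $\rho\notin\mathcal M_{q-1}$, it has an edge $e$ of size $q$, disjoint from $C$, with weight $\psi_e\ne1$. For $A\supseteq e$, inclusion–exclusion gives

$$\prod_{B\subseteq e}\rho(A\setminus B)^{(-1)^{|B|}}=\psi_e.$$

But the left side is eventually $1$, a contradiction.

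(b) Otherwise, for each $j$ take an instance in which no $C$ of size at most $j$ works. Apply (a) to their ultraproduct along a nonprincipal ultrafilter. Proportionality above $C$ can be checked on sets with at most $q$ elements outside $C$, and the class sums can then be checked at $C$. By Łoś's theorem, the conclusion holds with one fixed $|C|$ for almost all $j$, a contradiction. $\square$

**Proof of Theorem 2.** Suppose the theorem fails. For each $j$, take a counterexample with $k=\nu=j$, with regime $S_j$ and accuracy $\delta_j$. Write $F=f-f'=\sum_{l=1}^{2r}c_l\chi_l$.

Pass to a nonprincipal ultraproduct. Let $U$ be the ultraproduct of the sets $S_j$. We regard $\delta,\kappa,m,\chi_l(S)$ and $F(S)$ as hyperreal numbers. Define

$$\mathcal O=\{x:|x|\le\delta^{-s}\text{ for some }s\in\mathbb N\},\qquad\mathfrak m=\{x:|x|\le\delta^s\text{ for all }s\in\mathbb N\}.$$

Since $\delta\le\frac12$, the set $\mathcal O$ is a convex subring with maximal ideal $\mathfrak m$. Thus $\mathbb K=\mathcal O/\mathfrak m$ is an ordered field. We have $\kappa,m\in\mathcal O$, and $F(A)\in\mathfrak m$ for every finite $A\subseteq U$. We will show $F(S)\in\mathfrak m$, contradicting $|F(S)|>\delta$.

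We use the following *attainment principle*. An extremum over subsets of bounded size is attained in each $S_j$, and the optimizers define a finite subset of $U$. So if a quantity lies in $\mathfrak m$ for each such subset of $U$, its maximum does too.

First discard each term for which $c_l$, or some weight $\psi_{l,e}$, lies in $\mathfrak m$. By Assumption 2, its value at $S$ lies in $\mathfrak m$. Its residue in $\mathbb K$ also vanishes eventually. The remaining terms reduce to monomials over $\mathbb K$ whose sum vanishes eventually. Take $C$ and the classes from Lemma 4(a).

For $A\supseteq C$, including $A=S$, write

$$\chi_l(A)=\chi_l(C)\prod_{e\subseteq A\setminus C}\psi^C_{l,e},\qquad\psi^C_{l,e}=\prod_{e'\subseteq C,\ |e\cup e'|\le q}\psi_{l,e\cup e'}.$$

Fix a class and a member $l'$. For each $l$ in the class and each edge $e$, proportionality gives $\psi^C_{l,e}/\psi^C_{l',e}\in1+\mathfrak m$. By attainment, the largest absolute logarithm of these ratios lies in $\mathfrak m$. There are at most $m^q\in\mathcal O$ edges, so their product over $S\setminus C$ is $1+\zeta_l$ with $\zeta_l\in\mathfrak m$. The class therefore contributes

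$$\frac{\chi_{l'}(S)}{\chi_{l'}(C)}\sum_{l\text{ in the class}}c_l\,\chi_l(C)\,(1+\zeta_l)$$

to $F(S)$. The sum lies in $\mathfrak m$. The prefactor lies in $\mathcal O$, because $\chi_{l'}(S)\le\kappa^2$ and $\chi_{l'}(C)$ is a unit. Hence $F(S)\in\mathfrak m$. $\square$

### B.3 Proposition 1

**Proof.** First, for polynomial $H,G$, the exact case of Lemma 3 needs no bound $R$. If their degrees are at most $p\ge1$, pass to the polynomials

$$\tilde H((s,y);(\zeta,\theta))=s^p\zeta^p\bigl(1,H(y/s;\theta/\zeta)\bigr),\qquad\tilde G(s,y)=s^pG(y/s).$$

Use the initial state $(s,sy_0)$ and parameters $(\zeta,\zeta\theta_t)$, with $s,\zeta$ small and nonzero. This puts the parameters and the target trajectory in the unit box, without changing which subsequences give zero.

Now suppose the laws differ under $S$, and replace $S$ by a minimal subset under which they differ. If $|S|>wk$, some residue class of times modulo $w$ contains a set $S'\subseteq S$ of more than $k$ events. Keep $S\setminus S'$ present, and absorb its factors into the features $\phi^s$ at each time $s$.

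Fix $t$ and $x^{1:t-1}$. Let $u_s$ be $\phi^s$ multiplied entrywise by the effects at time $s$ of a given subset of $S'$. Put

$$\Gamma=\sum_{s<t}u_su_s^{\mathsf T},\qquad b=\sum_{s<t}x^su_s,\qquad\lambda=\sigma_\beta^2/\sigma^2.$$

Given the past, $X^t$ is Gaussian with mean $\lambda u_t^{\mathsf T}(I+\lambda\Gamma)^{-1}b$ and variance $\sigma^2+\sigma_\beta^2u_t^{\mathsf T}(I+\lambda\Gamma)^{-1}u_t$.

Insert the events of the subset in time order, and let $\pi$ be the product of the settled effects of those inserted so far. Each has settled before the next begins. So an insertion has the form

$$(\pi,\Gamma,b,u_t)\mapsto\bigl(\pi\odot\theta_1,\ \Gamma+(\pi\pi^{\mathsf T})\odot\theta_2,\ b+\pi\odot\theta_3,\ u_t+\pi\odot\theta_4\bigr),$$

where $\theta_1,\dots,\theta_4$ do not depend on the other events of $S'$. This is a polynomial module whose size depends only on $r$.

Clear the positive denominators and sum squares. Equality of the two models' means and variances then becomes one polynomial equation $G=0$ in their joint state, with the variance parameters as constant coordinates. For almost every history, it holds on all proper subsets of $S'$. Taking $k$ from Lemma 3, it holds on $S'$ too. Since $t$ was arbitrary, the laws agree under $S$, a contradiction. $\square$

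### B.4 Theorem 3

**Proof.** Put $\Delta=\hat f-f^*$ and $\delta=\varepsilon/(2\kappa m)$. For least squares over a finite class with bounded outcomes, the expected excess risk is at most twice the best in the class, plus $O((1+\log|\mathcal N|)/N)$ (Györfi et al., 2002, Theorem 7.1). Hence $\mathbb E\|\Delta\|^2_{L^2(P)}=O((1+\log|\mathcal N|)/N)$.

By $(\star)$, if $|\Delta(W,S)|>\delta$, then $|\Delta(W,A)|>\delta^\nu$ for some $A\subseteq S$ with $|A|\le k$. There are at most $(m+1)^k\le\delta^{-k}$ such sets. Since $|\Delta|\le2$, Markov's inequality gives

$$\|\Delta\|^2_{L^2(Q)}\le\delta^2+4\delta^{-2\nu-k}\|\Delta\|^2_{L^2(Q_k)}\le\delta^2+4\Lambda\,\delta^{-2\nu-k}\|\Delta\|^2_{L^2(P)}.$$

Take expectations and substitute the bound on $N$. $\square$

### B.5 Theorem 4

**Proof.** Let $X$ be a box containing all joint states $y=(v,\phi,v^*,\phi^*)$ reachable in at most $k$ steps. For a regime $B$, let $h_B^*$ apply its true modules in order, and put

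$$F_B(y)=g(h^*_Bv;\phi)-g(h^*_Bv^*;\phi^*).$$

For each size $1\le s\le k$, these functions form one analytic family, parameterized by the true embeddings. Take $L,\nu_*$ from Lemma 1, large enough for all $s$. Let $M$ be a Lipschitz constant, in all parameters, for predictions of depth at most $k$. Put

$$\delta=\frac{\varepsilon}{2\kappa|I|},\qquad\eta_{k+1}=\frac{\delta^\nu}2,\qquad\eta_j=\frac12\Bigl(\frac{\eta_{j+1}}2\Bigr)^{\nu_*},\qquad\tau=\frac{\eta_1}{2M+2}.$$

Use a grid of mesh $\tau$. By Hoeffding's inequality, polynomially many units make every $\hat y(A)$ accurate to $\tau$, with probability $1-\gamma$. Any model returned in Step 3 is then within $\delta^\nu$ of $f^*$ up to depth $k$. By Theorem 1, it is within $\delta$ on every regime. It remains to show that some guess returns a model.

*Anchors.* Fix $1\le s,j\le k$. Scan the regimes of size $s$ in nonincreasing order of their first time. Select $B$ if some $y\in X$ has $|F_B(y)|>\eta_{j+1}/2$, while $|F_{B'}(y)|\le2\eta_j$ for all previously selected $B'$. By Lemma 1, fewer than $L$ regimes are selected.

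Let the anchors be the events of the regimes selected for any $s,j$. There are at most $k^3L$ of them. By construction, for every $y\in X$ and every time $t$:

> (†) If $|F_{B'}(y)|\le2\eta_j$ for all anchor regimes $B'$ of size $s$ after time $t$, then $|F_B(y)|\le\eta_{j+1}/2$ for all regimes $B$ of size $s$ after time $t$.

This also holds trivially for $s=0$.

*Pruning.* Consider the guess with these anchors and with rounded true values. We prove the following by induction on $j$. Take a time-ordered prefix from $\mathcal C_1\times\dots\times\mathcal C_j$, followed by at most $k-j$ later events with their true embeddings. Then the prediction is within $\eta_{j+1}/2$ of $f^*$.

For $j=0$, the error is at most $M\tau\le\eta_1/2$. Assume the statement for $j-1$. Every event, with its rounded true embedding, then has test residuals at most $\eta_j/2+(M+1)\tau\le\eta_j$, so it belongs to $\mathcal C_j$. For any prefix from $\mathcal C_1\times\dots\times\mathcal C_j$, the test bounds the error on anchor suffixes, with true embeddings, by $\eta_j+(M+1)\tau\le2\eta_j$. Applying (†) at the joint state after the prefix gives the statement for $j$.

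Step 2 therefore succeeds. With an empty suffix, the statement shows that its output has error at most $\eta_{k+1}/2$ up to depth $k$, so it passes Step 3. Every enumeration ranges over a bounded number of events and grid points, and $1/\tau=\delta^{-O(1)}$. This gives the running time. $\square$

### B.6 Theorem 5

**Proof.** Take $k,\nu$ from Theorem 2, and put $\delta=\varepsilon/(2rm)$. We define a procedure for each level $j>\nu$, and show that some level always works. Level $j$ uses a grid of mesh $\delta^j$, and estimates $\hat y$ accurate to $\delta^j$ up to depth $j+k+q$.

*Procedure.* Enumerate the following guesses:

- sets $C\subseteq V\subseteq S$ with $|V|\le j$, and nonnegative integers $s\le r$ and $\sigma,\iota\le j$;
- degrees $1\le d_{ll'}\le q$, for $1\le l<l'\le s$;
- grid values $\omega_{ll',b}\in[0,\delta^{-\sigma}]$, for edges $b\subseteq V\setminus C$ with $|b|\ge d_{ll'}$.

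For each $e\subseteq S\setminus V$ with $0\le|e|\le q$, search for monomials $\tilde\mu_1^e,\dots,\tilde\mu_s^e$ of degree at most $q$ on $V\setminus C$, with parameters on the grid. Their weights must lie in $[\delta^\sigma,1]$, and their constants must have absolute value in $[\delta^\sigma,r]$. Require, within tolerance $\delta^\iota$, that

1. $\sum_l\tilde\mu_l^e(B)=\hat y(C\cup B\cup e)$ for all $B\subseteq V\setminus C$;
2. the ratio $\tilde\mu_l^e/\tilde\mu_{l'}^e$ has weight $\omega_{ll',b}$ at each edge $b$ with $|b|\ge d_{ll'}$.

If all searches succeed, interpolate the values $e\mapsto\tilde\mu^e_l(V\setminus C)$ by a product $\hat\mu_l$ of degree at most $q$ on $S\setminus V$, and clip its weights to $[0,1]$. Accept if $\sum_l\hat\mu_l(A)$ is within $\delta^\nu/2$ of $\hat y(V\cup A)$ for all $A\subseteq S\setminus V$ with $|A|\le k$. In that case, output $\sum_l\hat\mu_l(S\setminus V)$.

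For fixed $j$, the cost is $\delta^{-O(1)}\log(1/\gamma)$. Any accepted output is correct, by Theorem 2 applied to $A\mapsto f^*(V\cup A)$ with $\kappa=r$.

*The searches succeed.* Suppose each level $j$ has an instance with accurate estimates and no accepted guess. Take their ultraproduct, with $U,\mathfrak m,\mathbb K$ as in B.2. Discard the terms that eventually vanish in $\mathbb K$, merge eventually proportional terms, and drop zero sums.

Above some finite $C$, the residue of $f^*$ is then $\mu_1+\dots+\mu_s$, and each $\mu_l/\mu_{l'}$ has its eventual degree $d_{ll'}\ge1$. This ratio has infinitely many disjoint edges of size $d_{ll'}$ with weight other than $1$. Otherwise, adding a maximal disjoint family to $C$ would lower its degree. Let $V$ consist of $C$ and $M(2s,q)+1$ such edges for each pair.

Put $\mu_l^e(B)=\mu_l(C\cup B\cup e)$. The weights of $\mu_l^e/\mu_{l'}^e$ on edges of size at least $d_{ll'}$ do not depend on $e$. Choose $\omega$ to have these residues.

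Lift each $\mu_l^e$ using the true weights of one term in its class, with the true class sum at $C\cup e$ as its constant, and round to the grid. By attainment, one finite $\sigma$ makes these lifts admissible for all $e$. Also by attainment, their largest violation of conditions 1 and 2 lies in $\mathfrak m$. That violation is therefore at most $\delta^\iota$, for some infinite $\iota$ no larger than the level. With this guess, every search succeeds.

*The solutions are correct.* Fix $e$, and reduce the solution found to $\mathbb K$, where conditions 1 and 2 hold exactly. Apply Lemma 4(b) to the $2s$ monomials $\mu_l^e$ and $-\tilde\mu_l^e$. This gives $C'\subseteq V\setminus C$ with $|C'|\le M(2s,q)$.

The set $C'$ misses one of the chosen edges for each pair. So above $C'$, the ratios $\mu_l^e/\mu_{l'}^e$ and $\tilde\mu_l^e/\tilde\mu_{l'}^e$ both have degree $d_{ll'}$, with the same top-degree weights. Each class therefore contains exactly one monomial from each list. Thus $\tilde\mu_l^e=\mu^e_{\pi(l)}$ above $C'$, for a permutation $\pi$.

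Order the monomials above $C'$, modulo constants, by their top-degree weights as in Lemma 4. The two lists are ordered identically, so $\pi$ is the identity. Hence $\tilde\mu_l^e(V\setminus C)=\mu_l(V\cup e)$.

It follows that $\hat\mu_l$ has residue $A\mapsto\mu_l(V\cup A)$. Clipping does not change this residue, since its weights lie in $[0,1]$. By attainment, the largest residual in the acceptance test lies in $\mathfrak m$. So the guess is accepted at almost all levels, a contradiction. $\square$
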